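# Low-Rank Continuum Armed Bandits on the Unit Ball: Near-Minimax Regret for Every Fixed Covariate Sequence, and the Price of Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker observes a covariate $x_t\in\mathbb R^{d_x}$, picks an arm $a_t$ in the unit ball of $\mathbb R^{d_a}$, and earns $a_t^\top\Theta x_t$ plus noise. When $\Theta$ has rank $d$, the best available regret bound for general covariates is $\tilde O(\sqrt{Tdd_a(d_a+d_x)})$, which contains the product of the two dimensions. We remove the product. For bounded mean rewards and independent sub-Gaussian noise, we give a polynomial-time algorithm with regret $\tilde O(\sqrt{T(dd_a^2+d^2d_x)})$ on every bounded covariate sequence fixed in advance. This is minimax optimal up to logarithms whenever $T\ge dd_a^2+d^2d_x$. The algorithm is not told the rank. It needs no lower bound on singular values and no diversity of the covariates.

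We then let the covariates be replanned in response to past actions and rewards, at the start of each of $J$ known periods of about equal length. For fixed rank, $d_x\ge d_a^2\ge 36$ and $T\ge d_x^3$, the minimax regret is $\big(T(d_x+d_a\sqrt{d_x\min\{J,d_x\}})\big)^{1/2}$ up to logarithms.

## 1 Introduction

An online retailer that sets the attributes and prices of many products at once chooses from a high-dimensional continuum. The best choice depends on market conditions, which are also high-dimensional. Cai, Chen, Wainwright and Zhao (2023) model the reward in such problems as

$$r=a^\top\Theta x+\varepsilon,$$

where $\Theta\in\mathbb R^{d_a\times d_x}$ has small rank $d$. They ask whether the resulting bandit problem can be solved efficiently when both dimensions are large. For arms in the unit ball and i.i.d. Gaussian covariates, their first analysis gives regret of order $T^{13/15}$ after about $(d_a+d_x)^6$ rounds.

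A faster rate in $T$ would not settle their question, for two reasons. First, the purpose of a low-rank model is to make the two dimensions add. General reductions give $\sqrt T$ regret, but they multiply the cost of exploring $d_a$ directions by the cost of estimating $d(d_a+d_x)$ parameters, so $d_ad_x$ reappears. Second, the covariates in the retail study of Cai et al. indicate provinces, months, weekdays and sales events. They are deterministic and collinear, and some directions first appear late in the horizon. This leads to our question: *can the two dimensions be decoupled with no distributional assumption on the covariates?*

We show that they can, provided that the covariates do not respond to the decision-maker too often.

**Contributions.** The results concern unit-ball arms under the boundedness and noise conditions of Assumption 1.

1. For every covariate sequence fixed in advance, our algorithm has regret $\tilde O(\sqrt{T(dd_a^2+d^2d_x)})$ (Theorem 1). This matches the lower bound in all four parameters, with no burn-in. The algorithm runs in polynomial time and does not know $d$.
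2. The same bound holds for a matrix of any rank, with $d$ replaced by an effective rank. It therefore covers approximately low-rank models.
3. We quantify the cost of covariates that respond to the past $J$ times (Theorems 2 and 3). For fixed rank, $d_x\ge d_a^2$ and long horizons, feedback is free up to $J\approx d_x/d_a^2$. The regret then grows like $J^{1/4}$, and at $J\approx d_x$ the product $d_ad_x$ becomes unavoidable.

**Literature review.** The best general bound that we know follows from the reduction of Foster & Rakhlin (2020) for the unit ball. With exponential weights over a net of low-rank matrices, it gives $\tilde O(\sqrt{Tdd_a(d_a+d_x)})$ in exponential time. With ridge regression, it gives $\tilde O(d_a\sqrt{Td_x})$ in polynomial time. Theorem 1 improves on both, by a factor of up to $\sqrt{d_a/d}$ in the first case. Low-rank bandits in which the learner chooses the whole measurement matrix are studied by Jun et al. (2019) and Lu et al. (2021). Jedra et al. (2024) treat finitely many arms and random contexts.

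One-hot covariates give multi-task linear bandits (Yang et al., 2021; Hu et al., 2021). Yang et al. (2022) report the rate of Theorem 1 in this special case, for tasks of unit norm. For tasks that arrive one after another, Qin et al. (2022) assume task diversity. Duong et al. (2024, 2026) drop that assumption at the cost of a larger bound and leave the gap open. Theorem 1 closes it on the unit ball.

We borrow several ideas. Our action rule is a variant of that of Foster & Rakhlin (2020). Amplifying a weak overlap with the signal is the idea of the noisy power method (Hardt & Price, 2014), and it appears in bandits in Lattimore & Hao (2021) and Huang et al. (2021). Yang et al. (2022) control a growing subspace by a volume argument. Our clock combines random trace estimation (Hutchinson, 1989) with the fact that a regression signal can be detected before it can be estimated (Ingster et al., 2010; Kong & Valiant, 2018). The new ingredient is a power method that makes progress even though the matrix changes arbitrarily between steps.

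Khamaru et al. (2021) show that adaptively chosen covariates make regression harder. Jin (2026) separates adaptive from oblivious action menus in linear bandits. Like Jin's construction, our lower bound uses directions orthogonal to a posterior mean. Here they serve to hide the low-rank structure, and they may be updated only $J$ times.

**Roadmap.** Section 2 sets up the problem. Section 3 gives the algorithm and the main theorem. Section 4 treats covariates that respond to the past, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $s_1(A)\ge s_2(A)\ge\cdots$ for singular values. We set $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\|\xi\|_W^2=\xi^\top W\xi$. The number $[u]_b$ is $u$ clipped to $[-b,b]$. The letters $C$ and $c$ denote positive universal constants, and $\tilde O$ hides powers of the logarithm $\ell$ defined below.

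**Problem setup.** In round $t=1,\dots,T$ the learner sees $x_t$, chooses $a_t$ with $\|a_t\|\le1$, and observes

$$r_t=a_t^\top\Theta x_t+\varepsilon_t. \tag{1}$$

With $z_t=\Theta x_t$, the expected cumulative regret is

$$R_T=\mathbb E\sum_{t=1}^T\big(\|z_t\|-\langle a_t,z_t\rangle\big).$$

**Assumption 1.** The $\varepsilon_t$ are centered, 1-sub-Gaussian, and independent of each other and of all other sources of randomness. Moreover $\|\Theta\|_2\le1$, $\|\Theta x_t\|\le1$ and $\|x_t\|\le X$. The learner knows $T$ and $X\ge1$.

The bound $X$ enters only through $\ell=\lceil\log(3Td_ad_xX)\rceil$. The model of Cai et al., in which one action is applied to $L$ objects, reduces to (1): add the $L$ covariates, add the $L$ rewards, and rescale.

The horizon is divided into $J$ known consecutive *periods*. At the start of a period, the environment chooses all covariates of that period. The choice may be any randomized function of $\Theta$ and of the past covariates, actions and rewards. The covariates are then revealed one per round. Thus $J=1$ means that the sequence is fixed in advance.

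Define $\Sigma=I+\sum_{t\le T}x_tx_t^\top$ and $Z=\Theta\Sigma^{1/2}$. The *effective rank* is

$$\rho=1+\log_2\det\big(I+Z^\top Z/d_a\big).$$

Since $\|Z\|_2^2\le1+T$, a matrix of rank $d\ge 1$ has $\rho\le1+d\log_2(T+2)\le C\ell d$.

**Example 1 (Assortment and pricing).** Calendar effects, locations and weather have $J=1$. If the covariates also include last month's sales, then $J$ is the number of months.

**Example 2 (Related tasks).** Take $d_x$ linear bandits with parameters $\theta_i$ in the unit ball, visited in any fixed order. This is (1) with $\Theta=(\theta_1,\dots,\theta_{d_x})/\sqrt{d_x}$, and $x_t=\sqrt{d_x}\,e_i$ when task $i$ is visited.

The benchmark comes from Example 2. Its construction is that of Yang et al. (2021).

**Proposition 1.** *Let $J=1$, $X=\sqrt{d_x}$, $d\le\min\{d_a,d_x\}$ and $T\ge dd_a^2+d^2d_x$, and let the noise be standard Gaussian. Every policy has $R_T\ge c\sqrt{T(dd_a^2+d^2d_x)}$ on some instance of rank at most $d$ that satisfies Assumption 1.*

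## 3 The TreePower algorithm and theoretical results

### 3.1 Description of the learning algorithm

The algorithm predicts $z_t$ inside a small subspace of arms and searches for directions to add to it. The subspace has orthonormal basis $H$ and projection $P=HH^\top$.

**Parameters.** Let $\bar d=1$ if $J=1$. If $J>1$, let $\bar d$ be a known upper bound on the rank. The algorithm runs in epochs $N=1,2,4,\dots$, and epoch $N$ uses

$$\mu=\lceil C_1\ell\bar d\rceil,\qquad M=\mu N,\qquad \omega=M/d_a,\qquad \tau=C_2\ell^2d_a,$$

$$\Lambda=C_3\ell^4\big(d_a^2+d_a\sqrt{MJd_x}\big),\qquad \epsilon=\sqrt{(N\Lambda+M^2d_x)/T}.$$

Here and below, $C_0,C_1,C_2,C_3$ are large universal constants, chosen in this order.

**Acting and probing.** Given a prediction $\hat z$, set $\hat a=\hat z/\|\hat z\|$ and $w=\min\{1/2,\epsilon/\|\hat z\|\}$. Given a *probe* $Q\in\mathbb R^{d_a\times p}$, draw independent uniform signs $s\in\{\pm1\}^p$ and $\varsigma\in\{\pm1\}$, and set $q=Qs/\|Qs\|$. We use the convention $0/0=0$. Play

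$$a=\sqrt{1-w}\,\hat a+\varsigma\sqrt w\,(I-\hat a\hat a^\top)q, \tag{2}$$

which lies in the unit ball. Convert the reward $r$ into the *reading*

$$o=[\eta]_{C_0\ell\|Q\|_F}\;s,\qquad \eta=\|Qs\|\,r\Big(\varsigma+\sqrt{\tfrac w{1-w}}\,\langle q,\hat a\rangle\Big). \tag{3}$$

The reading is a nearly unbiased estimate of $\sqrt w\,Q^\top z$.

**Channels.** There are $k=3+2\lceil\log_2d_a\rceil\le C\ell$ channels, each with its own probe. One is the prediction channel and two form the clock. Each *level* $m=2,4,\dots,2^{\lceil\log_2d_a\rceil}$ has two more. Idle channels use $Q=0$. After computing $\hat z_t$ and $w_t$, the algorithm draws a uniform channel $i_t$, uses its probe, and gives the reading to that channel alone.

**Prediction.** The prediction channel uses $Q=H$. For each column $h$ of $H$, let

$$\hat\theta_h=\Big(I+\sum_u w_ux_ux_u^\top\Big)^{-1}\sum_u\sqrt{w_u}\,x_u\,o_{u,h}.$$

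The sums run over earlier rounds of this channel since $h$ was added. The prediction is $\hat z_t=\sum_h[\langle\hat\theta_h,x_t\rangle]_1\,h$.

**Windows and sketches.** The clock cuts epoch $N$ into $N$ consecutive intervals, called *leaves*. A *node* of level $m\le N$ consists of leaves $(b-1)m+1,\dots,bm$ for an integer $b$. Leaves and nodes form a binary tree. A *window* $\nu$ is a node or an initial segment of a leaf, and $P_\nu$ is the value of $P$ in its first round.

Leaf boundaries and period boundaries cut a window into *cells*. For a cell, or any other interval $\mathsf c$, define

$$G^{(i)}_{\mathsf c}=\frac IT+\sum_{t\in\mathsf c,\ i_t=i}w_tx_tx_t^\top,\qquad S_{\mathsf c}=\Big(\sum_{i=1}^k(G^{(i)}_{\mathsf c})^{-1}\Big)^{-1}.$$

This parallel sum (Anderson & Duffin, 1969) satisfies $S_{\mathsf c}\preceq G^{(i)}_{\mathsf c}$ for all $i$. It represents the part of the design that every channel has seen.

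Let $G^{(i)}_{\nu,j}$ and $S_{\nu,j}$ be the sums of these matrices over the cells of $\nu$ in period $j$. The *sketch* of channel $i$ on $\nu$ is the $Jd_x\times p$ matrix whose $j$th block is

$$S_{\nu,j}^{1/2}\,(G^{(i)}_{\nu,j})^{-1}\sum_{t\in\nu\cap\text{period }j,\ i_t=i}\sqrt{w_t}\,x_to_t^\top. \tag{4}$$

The block is zero if the period misses $\nu$. For a pair of channels, we call the two sketches $\hat Y$ and $\hat Y'$.

Below, $\Gamma_p$ denotes a fresh $d_a\times p$ matrix with i.i.d. $N(0,1/p)$ entries.

> **Algorithm 1: TreePower.** For $N=1,2,4,\dots$, until round $T$:
>
> Discard all data. If $M\ge d_a$, set $H=I$ and finish the horizon with every channel idle except the prediction channel. Otherwise start with $H$ empty and a projection $\Pi_m=0$ for each level $m\le N$. Repeat the following round until $N$ leaves have ended.
>
> 1. If a leaf begins, give both clock channels the same probe $(I-P)\Gamma_\mu$.
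> 2. For each node that begins, say of level $m$, set $W=\Pi_m+\omega I$. Give its first channel the probe $(I-P)W^{1/2}\Gamma_{\mu m}$ and its second the probe $I-P$.
> 3. Observe $x_t$, compute $\hat z_t$, draw $i_t$, play (2) and record (3).
> 4. Compute the two clock sketches on the current leaf so far. If $\langle\hat Y,\hat Y'\rangle\ge2\Lambda$, end the leaf.
> 5. For each node $\nu$ that has just ended, say of level $m$, use its two sketches to form
> $$V=\hat Y(I+\hat Y^\top\hat Y)^{-1/2},\qquad \Xi_\nu=(I-P_\nu)\hat Y'^\top V.$$
> Add the column space of $\Xi_\nu$ to the range of $\Pi_m$. By Gram–Schmidt, append to $H$ the left singular vectors of $\Xi_\nu$ whose singular values exceed $3\tau$.

Step 5 is one power step, from arms to covariates and back. Strong output directions join $H$. Weak ones are stored in $\Pi_m$, where they tilt later probes.

### 3.2 Theoretical results

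**Theorem 1.** *Let $J=1$. For every $T$, every matrix $\Theta$ and every fixed sequence $x_1,\dots,x_T$ that satisfy Assumption 1, Algorithm 1 has*

$$R_T\le C\ell^{11}\sqrt{T\,(\rho\,d_a^2+\rho^2d_x)}.$$

*In particular, $R_T=\tilde O\big(\sqrt{T(dd_a^2+d^2d_x)}\big)$ if $\Theta$ has rank $d$. The algorithm uses only $T$, $d_a$, $d_x$ and $X$, and performs polynomially many standard matrix operations.*

**Remark 1 (Optimality).** In Proposition 1, the term $dd_a^2$ is needed even when the row space of $\Theta$ is known. The term $d^2d_x$ is needed even when the column space is known. Knowing neither therefore costs only logarithmic factors beyond their sum. We have not optimized the power of $\ell$.

**Remark 2 (Random covariates).** By conditioning, the theorem covers any covariate process that satisfies the bounds and does not depend on the learner or the noise. Standard Gaussian covariates with $\|\Theta\|_F\le1$ satisfy the bounds with probability $1-T^{-2}$, after rescaling by a logarithmic factor. Their time-averaged regret is then $\tilde O(\sqrt{(dd_a^2+d^2d_x)/T})$.

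**Remark 3 (Approximately low rank).** For every $d$ we have $\rho\le1+d\log_2(T+2)+2\sum_{i>d}s_i(Z)^2/d_a$. The algorithm attains the best such trade-off without tuning.

**Remark 4 (Related tasks).** Suppose that each task in Example 2 is played $n$ times. Then the regret is $\tilde O(dd_x\sqrt n+d_a\sqrt{dd_xn})$. In this notation, Duong et al. (2026) obtain $\tilde O(dd_x\sqrt n+d_a(d_xn)^{2/3}+d_xd_a^2+nd)$ and ask whether the lower bound can be matched.

**Proof sketch.** There are three steps.

(1) Under (2), regret is controlled by a weighted squared prediction error. The part of this error inside the range of $P$ is $\tilde O(N^2d_x)$ per epoch. The clock keeps the part outside at about $\Lambda$ per leaf.

(2) Each leaf carries missed signal of squared size at least $\Lambda$. If there are many more than $\rho$ leaves, their missed directions must overlap. A recursion on the tree shows that the nodes then have, in total, about $N$ singular values of size at least $\sqrt\Lambda$.

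(3) A node with $n$ such singular values makes progress in about $n$ directions. In each one, either $P$ captures more of the signal or the overlap between the probes and the signal doubles. Two determinants show that this can happen only $\tilde O(\rho)$ times, however the directions vary between nodes.

Hence no epoch with $N\gg\rho$ is completed. Finally, $N\Lambda=\tilde O(Nd_a^2+N^{3/2}d_a\sqrt{d_x})$, and the mixed term is the geometric mean of $Nd_a^2$ and $N^2d_x$.

## 4 Covariates that respond to the past

The power step starts from an overlap far too weak to predict rewards. Covariates that depend on past rewards can erase that overlap. The next two theorems measure the damage.

**Theorem 2.** *Let $J>1$, let Assumption 1 hold, and let $\Theta$ have rank at most $d$. Algorithm 1 with $\bar d=d$ has*

$$R_T\le C\ell^{11}\Big(d^2\sqrt{T\big(d_a^2+d_x+d_a\sqrt{Jd_x}\big)}+Jd_x\Big).$$

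**Theorem 3.** *Let $6\le d_a\le d_x$ and $T\ge d_ad_x^2$. Let every period have length at most $2T/J$, and let the noise be standard Gaussian. There is a rule for choosing unit-norm covariates, using only the observed past, such that every policy has*

$$R_T\ge c\sqrt{T\min\Big\{d_ad_x,\ \min\{d_a,\sqrt{d_x}\}\sqrt{Jd_x/\log T}\Big\}}$$

*for some rank-one $\Theta$ with $\|\Theta\|_2\le1$.*

**Corollary 1.** *Let $d_a\ge6$, $d_x\ge d_a^2$, $T\ge d_x^3$ and $X=\sqrt{d_x}$, and let every period have length at most $2T/J$. Over instances of rank at most $d$ that satisfy Assumption 1, the minimax regret is*

$$\sqrt{T\Big(d_x+d_a\sqrt{d_x\min\{J,d_x\}}\Big)}$$

*up to a factor $d^2$ and powers of $\log T$.*

**Remark 5.** Regression-based guarantees such as that of Foster & Rakhlin (2020) hold for $J=T$. By Theorem 3, no guarantee of that generality can give the rate of Theorem 1.

## 5 Conclusion

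On the unit ball, a low-rank representation decouples the arm dimension from the covariate dimension for every bounded covariate sequence fixed in advance. The optimal rate is attained, up to logarithms, in polynomial time and without knowing the rank. Frequent feedback from rewards to covariates can destroy this benefit.

Our bounds for $J>1$ are shown to match only for fixed rank and $d_x\ge d_a^2$. The other regimes remain open, as do other arm sets. The logarithmic factors are large, and we make no claim about empirical performance.

## Appendix A Proofs of Theorems 1 and 2

The signal that $P_\nu$ misses on a window $\nu$ is

$$A_\nu=(I-P_\nu)\,\Theta\,\big[S_{\nu,1}^{1/2},\dots,S_{\nu,J}^{1/2}\big].$$

A window has at most $T$ cells, so $\sum_jS_{\nu,j}\preceq\Sigma$. Consequently

$$A_\nu=(I-P_\nu)Z\,\Omega_\nu\quad\text{for some }\Omega_\nu\text{ with }\|\Omega_\nu\|_2\le1. \tag{5}$$

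Define

$$f(A)=\sum_i\min\{1,s_i(A)^2/\Lambda\},\qquad n_\nu=\#\{i:s_i(A_\nu)^2\ge\Lambda\}.$$

A completed node of level $m$ is *deficient* if $f(A_\nu)<m$. We write $W_\nu$ for the matrix $W$ of Step 2. A level has $N/m$ nodes with $\mu m$ output columns each, so $\operatorname{rank}\Pi_m\le M$. Nodes exist only when $M<d_a$. Hence

$$\omega I\preceq W_\nu\preceq2I,\qquad \operatorname{tr}W_\nu\le2M. \tag{6}$$

We use five lemmas, which are proved afterwards.

**Lemma 1 (One round).** *Fix $\hat z$, $Q$ and $z$ with $\|z\|\le1$. The expected regret $g=\|z\|-\sqrt{1-w}\langle\hat a,z\rangle$ of (2) satisfies*

$$0\le g\le\min\{2,\ 6\epsilon+w\|z-\hat z\|^2/\epsilon\}.$$

*The reading satisfies $\|\mathbb Eo-\sqrt wQ^\top z\|\le\|Q\|_F/T$ and $\mathbb Eo_i^2\le8\|Q\|_F^2$. With $\sigma_Q=C\ell\|Q\|_F$, we have $\mathbb Ee^{\langle y,o-\mathbb Eo\rangle}\le e^{\sigma_Q^2\|y\|^2/2}$ for all $y$.*

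**Lemma 2 (Prediction).** *For every $N$, $\ \mathbb E\sum_{t\in\text{epoch }N}w_t\|P_tz_t-\hat z_t\|^2\le C\ell^4M^2d_x$.*

**Lemma 3 (Coverage).** *With probability at least $1-1/T$, every interval $\mathsf c$ and every matrix $R$ with $d_x$ columns satisfy*

$$\sum_{t\in\mathsf c}\min\{1,w_t\|Rx_t\|^2\}\le C\ell^2\operatorname{tr}(RS_{\mathsf c}R^\top)+C\ell^4d_x.$$

**Lemma 4 (Clock and power step).** *With probability at least $1-1/T$, the following hold throughout the run.*

*(a) On every initial segment $\nu$ of a leaf, $\big|\langle\hat Y,\hat Y'\rangle-\|A_\nu\|_F^2\big|\le\frac12(\|A_\nu\|_F^2+\Lambda)$.*

*(b) Every completed node has $\|\Xi_\nu-A_\nu V\|_2\le\tau$.*

*(c) For every deficient node, the span of the top $n_\nu$ left singular vectors of $A_\nu$ has a subspace of dimension at least $n_\nu/(C\ell)$ on which $\|\Xi_\nu^\top\xi\|\ge6\tau\|\xi\|_{W_\nu}$.*

**Lemma 5 (Counting).** *On the event of Lemma 4, every completed epoch has $N\le C\ell^4\rho$.*

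*Proof of Theorems 1 and 2.* The prediction $\hat z_t$ lies in the range of $P_t$. Lemma 1 therefore gives

$$g_t\le6\epsilon+\frac{w_t\|P_tz_t-\hat z_t\|^2}\epsilon+2\min\Big\{1,\frac{w_t\|(I-P_t)z_t\|^2}\epsilon\Big\}. \tag{7}$$

The failure events of Lemmas 3 and 4 contribute at most $4$ to $R_T$. Outside them, Lemma 5 shows that only epochs $N\le N_*$ begin. We take $N_*=C\ell^4\rho$ in Theorem 1 and $N_*=C\ell^5d$ in Theorem 2. Both are deterministic.

Let $\nu$ be a leaf, finished or not, with its last round removed. If $\nu$ is nonempty, its clock statistic is below $2\Lambda$, so $\|A_\nu\|_F^2\le5\Lambda$ by Lemma 4(a). The projection is constant on $\nu$. Apply Lemma 3 to each cell with $R=(I-P_\nu)\Theta/\sqrt\epsilon$. Over the leaf, the last term of (7) then sums to at most $C\ell^2\Lambda/\epsilon$ plus $C\ell^4d_x$ per cell. That term vanishes in an epoch with $H=I$.

There are at most $2N_*+J$ cells in all leaves together. We bound the middle term of (7) by Lemma 2, substitute $\epsilon$, and sum a geometric series over epochs. This gives

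$$R_T\le C\ell^4\Big(\sqrt{T(N_*\Lambda_*+\mu^2N_*^2d_x)}+(N_*+J)d_x\Big),$$

where $\Lambda_*$ is $\Lambda$ evaluated at $N_*$. We may assume $d_x\le T$, because otherwise $R_T\le2T$ proves both theorems. Then $N_*d_x$ is absorbed by the square root.

For $J=1$ we have $\mu\le C\ell$ and $2N^{3/2}d_a\sqrt{d_x}\le Nd_a^2+N^2d_x$. Thus $N\Lambda+\mu^2N^2d_x\le C\ell^5(Nd_a^2+N^2d_x)$, which proves Theorem 1.

For $J>1$ we have $\mu N_*\le C\ell^6d^2$. Thus $N_*\Lambda_*+\mu^2N_*^2d_x\le C\ell^{12}d^4(d_a^2+d_x+d_a\sqrt{Jd_x})$, which proves Theorem 2. ∎

### A.1 Proof of Lemma 1

Let $\Delta=\|z-\hat z\|$. Clearly $0\le g\le2\|z\|\le2$. If $w=1/2$, then $\|\hat z\|\le2\epsilon$, and so $g\le4\epsilon+2\Delta\le6\epsilon+w\Delta^2/\epsilon$.

Otherwise $w=\epsilon/\|\hat z\|$. From $2\|z\|\|\hat z\|\le\|z\|^2+\|\hat z\|^2$ we get

$$\|z\|-\langle\hat a,z\rangle\le\frac{\Delta^2}{2\|\hat z\|}=\frac{w\Delta^2}{2\epsilon}.$$

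Also $(1-\sqrt{1-w})\langle\hat a,z\rangle\le w(\|\hat z\|+\Delta)\le2\epsilon+w\Delta^2/(2\epsilon)$. Adding the two bounds proves the first claim.

Averaging over $\varsigma$ and the noise gives $\mathbb E[\eta\mid s]=\sqrt w\langle Qs,z\rangle$. Hence $\mathbb E[\eta s]=\sqrt wQ^\top z$. Since $|\eta|\le2\|Qs\||r|$ and $\mathbb E[r^2\mid s]\le2$, we have $\mathbb E\eta^2\le8\|Q\|_F^2$.

The variables $\|Qs\|$ and $r$ have sub-Gaussian norms at most $C\|Q\|_F$ and $C$. So $\eta$ has sub-exponential norm at most $C\|Q\|_F$. For large $C_0$, clipping changes $\eta$ by at most $\|Q\|_F/T$ in $L^2$. Cauchy–Schwarz against $\langle y,s\rangle$, for unit $y$, gives the bound on the bias. Finally, $|\langle y,o\rangle|\le C_0\ell\|Q\|_F|\langle y,s\rangle|$, which gives the sub-Gaussian bound. ∎

### A.2 Proof of Lemma 2

We use the usual potential for online ridge regression (Azoury & Warmuth, 2001). Each level adds at most $M$ columns to $H$. So $H$ has at most $K=C\ell M$ columns, and this also holds when $H=I$.

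Fix a column $h$ and a round of the prediction channel. Let $G$ be the current regularized Gram matrix of $h$, and put

$$\phi=\sqrt{w_t}x_t,\quad e=\hat\theta_h-\Theta^\top h,\quad u=\langle\phi,e\rangle,\quad \lambda=\phi^\top G^{-1}\phi,\quad \xi=o_{t,h}-\sqrt{w_t}\langle h,z_t\rangle.$$

The update is $G^+=G+\phi\phi^\top$ and $G^+e^+=Ge+\xi\phi$. The Sherman–Morrison formula gives

$$\|e^+\|^2_{G^+}=\|e\|_G^2+\frac{-u^2+2u\xi+\lambda\xi^2}{1+\lambda}.$$

By Lemma 1, conditionally, $2u\,\mathbb E\xi\le u^2/2+2K/T^2$ and $\mathbb E\xi^2\le CK$. The potential starts at $\|\Theta^\top h\|^2\le1$. Also $\sum\lambda/(1+\lambda)\le\log\det G_{\rm final}\le C\ell d_x$. Therefore $\mathbb E\sum u^2/(1+\lambda)\le CK\ell d_x$.

After clipping, the weighted squared error in coordinate $h$ is at most

$$\min\{u^2,2\}\le\frac{u^2+2\lambda}{1+\lambda}.$$

Summing over columns bounds the expected loss in the prediction channel by $CK^2\ell d_x$. The loss of a round is determined before $i_t$ is drawn. The expected loss over all rounds is therefore $k$ times as large. ∎

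### A.3 Proof of Lemma 3

Fix an interval $\mathsf c$, a channel $i$ and a vector $v$. The number $b_t(v)=\min\{1,w_t\langle v,x_t\rangle^2\}$ is determined before $i_t$. So $\exp(-b_t1\{i_t=i\})$ has conditional mean at most $e^{-b_t/(2k)}$. By Markov's inequality, with probability at least $1-e^{-u}$,

$$\sum_{t\in\mathsf c}b_t(v)\le2k\Big(\sum_{t\in\mathsf c,\ i_t=i}b_t(v)+u\Big).$$

Take $u=C\ell d_x$. Apply a union bound over intervals, channels, and a $(TX)^{-1}$-net of $\{\|v\|\le T\}$. Each $b_t$ is $2X$-Lipschitz, so for all $\|v\|\le T$,

$$\sum_{t\in\mathsf c}b_t(v)\le Ck\big(v^\top G_{\mathsf c}^{(i)}v+\ell d_x\big).$$

For $\|v\|>T$ this is trivial, because $v^\top G^{(i)}_{\mathsf c}v\ge T$.

Now write $v=\sum_iv_i$ with $v_i=(G^{(i)}_{\mathsf c})^{-1}S_{\mathsf c}v$. Then $\sum_iv_i^\top G_{\mathsf c}^{(i)}v_i=v^\top S_{\mathsf c}v$ and $b_t(v)\le k\sum_ib_t(v_i)$. Hence, for all $v$,

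$$\sum_{t\in\mathsf c}b_t(v)\le Ck^2\big(v^\top S_{\mathsf c}v+k\ell d_x\big).$$

Put $v=R^\top\gamma$ and average over a standard Gaussian vector $\gamma$. The average of $b_t(v)$ is at least $\frac14\min\{1,w_t\|Rx_t\|^2\}$. ∎

### A.4 Proof of Lemma 4

We use three standard Gaussian facts (Vershynin, 2018, Sections 2.8, 4.6, 5.2 and 8.7). Let $\Gamma=\Gamma_p$, and fix a matrix $R$ and a subspace of dimension at most $cp$. Each statement holds with probability at least $1-2e^{-cp}$.

- (G1) $\frac34\|y\|^2\le\|\Gamma^\top y\|^2\le\frac54\|y\|^2$ for all $y$ in the subspace.
- (G2) $\frac34\|R\|_F^2\le\|R\Gamma\|_F^2\le\frac54\|R\|_F^2$.
- (G3) $\|R\Gamma\|_2\le\|R\|_F/\sqrt p+2\|R\|_2$.

Every event below fails with probability at most $e^{-10\ell}$. A union bound over starting rounds, ending rounds and levels then proves the lemma.

**Step 1: conditioning.** Fix a round $t_0$ and condition on the past. Suppose that a leaf, or a node of a given level, begins at $t_0$. Consider its pair of channels and its Gaussian matrix $\Gamma$.

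For a leaf, fix also an ending round and analyze the run in which the leaf is never ended. That run agrees with the true one for as long as the leaf lasts. For a node, the window runs until the node ends or the horizon is reached.

Within the window, the algorithm uses neither $\Gamma$ nor the readings of this pair to compute predictions, weights, changes of $P$ or leaf boundaries. Imagine that all signs and Gaussian matrices are generated in advance. For a period $j$ that ends at or after $t_0$, let $\mathcal G_j$ be generated by:

- $\Gamma$, and everything that happens before $t_0$ or before period $j$;
- the covariates and channel labels of period $j$;
- the Gaussian matrices, signs and noise of all other channels in period $j$.

Then the cells of the window in period $j$, and their $\hat z_t$ and $w_t$, are $\mathcal G_j$-measurable. Given $\mathcal G_j$, the readings of the pair in those cells are independent, and Lemma 1 applies to each. Moreover, **when $J=1$, the matrix $A=A_\nu$ is independent of $\Gamma$.**

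**Step 2: errors of the sketches.** Let a channel of the pair have probe $Q$ with $p$ columns. Write its sketch as $A^\top Q+E$, and note that $Q=(I-P_\nu)Q$.

In block $j$, abbreviate $S=S_{\nu,j}$ and $G=G^{(i)}_{\nu,j}$. The block is $\sum_t\psi_to_t^\top$ with $\psi_t=S^{1/2}G^{-1}\sqrt{w_t}x_t$. Since $S\preceq G$, we have $\sum_t\psi_t\psi_t^\top\preceq I$.

The error has three parts. If the block has $\kappa_j$ cells, the ridge terms contribute $-(\kappa_j/T)S^{1/2}G^{-1}\Theta^\top Q$. Its Frobenius norm is at most $\sqrt{\kappa_j/T}\|Q\|_F$, and $\sum_j\kappa_j\le T$. The bias of the readings contributes Frobenius norm at most $\|Q\|_F$ over all blocks. Together these two parts have Frobenius norm at most $2\|Q\|_F$.

The third part, $E^\circ$, satisfies

$$\mathbb E\big[e^{\langle Y,E^\circ_j\rangle}\mid\mathcal G_j\big]\le e^{\sigma_Q^2\|Y\|_F^2/2}\quad\text{for all }Y. \tag{8}$$

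For the second channel, (8) remains true after also conditioning on the readings of the first channel in that block.

Let $R$ have $n$ columns and $\mathcal G_j$-measurable $j$th block, with $\|R\|_2\le e^{C\ell}$. We apply the method of mixtures (Abbasi-Yadkori et al., 2011). For a unit vector $y$, (8) shows that

$$\mathbb E\exp\big(\langle R\lambda,E^\circ y\rangle/\sigma_Q-\|R\lambda\|^2/2\big)\le1.$$

Integrate over $\lambda\sim N(0,I_n)$ and use Markov's inequality. With probability at least $1-e^{-u}$,

$$\|(I+R^\top R)^{-1/2}R^\top E^\circ y\|^2\le\sigma_Q^2\big(\log\det(I+R^\top R)+2u\big).$$

A net over $y$, together with the bound on the other two parts, gives

$$\|(I+R^\top R)^{-1/2}R^\top E\|_2\le C\sigma_Q\sqrt{\ell(n+p)}. \tag{9}$$

Nets and (8) also give

$$\|E\|_2\le C\sigma_Q\sqrt{Jd_x+p+\ell},\qquad \|E\|_F\le C\sigma_Q\sqrt{Jd_xp+\ell}. \tag{10}$$

The proof of (9) applies to vectorized matrices, with $n=p=1$. It applies to $EU$ if $U$ has orthonormal columns and is measurable for every $\mathcal G_j$. For the error $E'$ of the second channel, it applies with $R=\hat Y$. In all our uses, the bound on $\|R\|_2$ follows from (5) or from the clipping of the readings.

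**Step 3: the clock.** Let $Y=A^\top\Gamma$. By (G2), $\|Q\|_F^2\le2d_a$. Also

$$\tfrac34\|A\|_F^2\le\|Y\|_F^2\le\tfrac54\|A\|_F^2.$$

For $J=1$ this is (G2). For $J>1$ it is (G1) on the column space of $(I-P_\nu)\Theta$, which is fixed at time $t_0$ and has dimension at most $\bar d$.

Now $\langle\hat Y,\hat Y'\rangle=\|Y\|_F^2+\langle Y,E\rangle+\langle\hat Y,E'\rangle$. By (9) and (10), the last two terms total in absolute value at most

$$C\sigma_Q\sqrt\ell\,\big(1+\|Y\|_F+\|E\|_F\big)\le\tfrac18\|Y\|_F^2+C\ell^3d_a\sqrt{\mu Jd_x}.$$

The final term is at most $\Lambda/2$. This proves (a).

**Step 4: noise in a node.** Now $p=\mu m\le M=\omega d_a<d_a$. The second probe has squared Frobenius norm at most $d_a$, and

$$\Xi_\nu=AV+(I-P_\nu)E'^\top V.$$

By (9) with $R=\hat Y$, we get $\|V^\top E'\|_2\le C\ell^{3/2}d_a\le\tau$. This proves (b).

Suppose that the node is deficient and $n=n_\nu\ge1$. Split off the top $n$ singular triples:

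$$A=BDF^\top+A_0,\qquad D^2\succeq\Lambda I,\quad \|A_0\|_2^2\le\Lambda,\quad \|A_0\|_F^2\le m\Lambda,\quad n<m.$$

If $J=1$, let $U=B$. If $J>1$, let $U$ be an orthonormal basis of the column space of $(I-P_\nu)\Theta$. In both cases $U$ is independent of $\Gamma$ and measurable for every $\mathcal G_j$. It has at most $p/(C_1\ell)$ columns, and $UU^\top B=B$.

Write $W=W_\nu$, $W_0=B^\top WB$ and $\Gamma_0=W_0^{-1/2}B^\top W^{1/2}\Gamma$. We claim that

$$s_n(\Gamma_0)\ge\tfrac34,\qquad \|A_0^\top W^{1/2}\Gamma\|_2\le5\sqrt\Lambda, \tag{11}$$

$$\|F^\top E\|_2\le\sqrt\omega\,\tau,\qquad \|V^\top E'B\|_2\le\sqrt\omega\,\tau,\qquad \|E\|_2^2\le C\ell^2M(Jd_x+p). \tag{12}$$

The first bound in (11) is (G1) on the column space of $W^{1/2}U$. The second follows from the same event when $J>1$, and from (G3) when $J=1$.

By (6) and (G2), the first probe has $\|Q\|_F^2\le3M$. Let $R=A^\top U$. For a unit vector $\beta$ we have $F\beta=Ry$ with $y=U^\top BD^{-1}\beta$, and $\|y\|^2+\|Ry\|^2\le2$. So (9) gives $\|F^\top E\|_2^2\le C\ell^3Mp\le\omega\tau^2$. Applying (9) to $E'U$ with $R=\hat Y$ gives $\|V^\top E'B\|_2^2\le C\ell^3d_ap\le\omega\tau^2$. The last bound in (12) is (10).

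**Step 5: amplification.** The rest of the argument is deterministic. Put $Y_1=F^\top\hat Y$ and $Y_2=(I-FF^\top)\hat Y$. Then

$$Y_1=DW_0^{1/2}\big(\Gamma_0+W_0^{-1/2}D^{-1}F^\top E\big).$$

The second term in parentheses has norm at most $\tau/\sqrt\Lambda\le1/4$. Hence $Y_1Y_1^\top\succeq\frac14DW_0D$.

Next, $Y_2=A_0^\top W^{1/2}\Gamma+(I-FF^\top)E$. By (11) and (12),

$$b:=1+\|Y_2\|_2^2\le C(\Lambda+\ell^2MJd_x).$$

Since $\hat Y^\top\hat Y=Y_1^\top Y_1+Y_2^\top Y_2$,

$$F^\top VV^\top F\succeq Y_1(bI+Y_1^\top Y_1)^{-1}Y_1^\top=\big(I+b(Y_1Y_1^\top)^{-1}\big)^{-1}.$$

Let $O=B^\top AVV^\top A^\top B=DF^\top VV^\top FD$. It follows that $O^{-1}\preceq D^{-2}+4bD^{-2}W_0^{-1}D^{-2}$. With $K=W_0^{-1/2}D^2W_0^{1/2}$, this gives

$$W_0^{1/2}O^{-1}W_0^{1/2}\preceq\frac2\Lambda I+4b\,(KK^\top)^{-1}. \tag{13}$$

The eigenvalues of $K$ are at least $\Lambda$. Its singular values need not be, because $D$ and $W_0$ need not commute. Let $n'$ be the number of singular values of $K$ that are at least $\Lambda/2$.

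By (6), $s_i(K)\le\sqrt{2d_a}\,s_i(D^2)$ for all $i$. For $i>n'$ we have $s_i(K)<s_i(D^2)/2$. Since $\det K=\det D^2$,

$$1\le(2d_a)^{n'/2}\,2^{-(n-n')},\qquad\text{so}\qquad n'\ge n/(C\ell).$$

The right side of (13) therefore has $n'$ eigenvalues that are at most

$$\frac2\Lambda+\frac{16b}{\Lambda^2}\le\frac{C}{C_3\ell^4d_a^2}\le\frac1{49\tau^2},$$

once $C_3$ is large. So $W_0^{-1/2}OW_0^{-1/2}$ has $n'$ eigenvalues that are at least $49\tau^2$. Equivalently, $\|V^\top A^\top\xi\|\ge7\tau\|\xi\|_W$ on an $n'$-dimensional subspace of the column space of $B$. On that subspace, (12) gives $\|V^\top E'\xi\|\le\tau\sqrt\omega\|\xi\|\le\tau\|\xi\|_W$. This proves (c). ∎

### A.5 Proof of Lemma 5

We use a consequence of the Courant–Fischer theorem. If $0\prec\Phi\preceq\Phi'$ and $\zeta^\top\Phi'\zeta\ge2\zeta^\top\Phi\zeta$ on a subspace of dimension $n$, then $\det\Phi'\ge2^n\det\Phi$.

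**Step 1: few directions join $H$.** Let $c_\nu$ be the number of singular values of $\Xi_\nu$ above $3\tau$. Let $P^+$ be the projection after all updates in the last round of $\nu$. Define

$$\Psi_P=\tau^2I+Z^\top(I-P)Z.$$

Take $\gamma$ in the span of the top $c_\nu$ right singular vectors of $\Xi_\nu$, and put $\zeta=\Omega_\nu V\gamma$. Then $\|\zeta\|\le\|\gamma\|$ and $(I-P_\nu)Z\zeta=A_\nu V\gamma$. Also $(I-P^+)\Xi_\nu\gamma=0$. Lemma 4(b) now gives

$$\|(I-P_\nu)Z\zeta\|\ge2\tau\|\gamma\|,\qquad \|(I-P^+)Z\zeta\|\le\tau\|\gamma\|.$$

So $\gamma\mapsto\zeta$ is injective, and $\zeta^\top\Psi_{P_\nu}\zeta\ge2\zeta^\top\Psi_{P^+}\zeta$ on its image. Hence $\det\Psi_{P_\nu}\ge2^{c_\nu}\det\Psi_{P^+}$.

The nodes of one level are consecutive, so these inequalities telescope:

$$\sum_{\nu\text{ of level }m}c_\nu\le\log_2\det(I+Z^\top Z/\tau^2)\le\rho. \tag{14}$$

Summing over levels shows that $\operatorname{rank}P\le C\ell\rho$ throughout the epoch.

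**Step 2: few amplifications occur.** Fix a level and define

$$\Phi_{P,W}=d_aI+Z^\top(I-P)W(I-P)Z,\qquad \varphi(P,W)=\log_2\det(\Phi_{P,W}/d_a).$$

By (6), $0\le\varphi\le2\rho$, and the eigenvalues of $\Phi_{P,W}$ lie in $[d_a,5Td_a]$. Across a node $\nu$, the pair $(P_\nu,W)$ changes to $(P^+,W^+)$. We change $W$ first. Since $W^+\succeq W$, this does not decrease $\varphi$.

Suppose that $\nu$ is deficient. Take $\xi$ in the subspace of Lemma 4(c), orthogonal to the top $c_\nu$ left singular vectors of $\Xi_\nu$. The matrix $W^+$ dominates the projection onto the column space of $\Xi_\nu$. Therefore

$$6\tau\|\xi\|_W\le\|\Xi_\nu^\top\xi\|\le3\tau\|\xi\|_{W^+}.$$

In the notation of Appendix A.4, put $\zeta=\Omega_\nu FD^{-1}B^\top\xi$. Then $(I-P_\nu)Z\zeta=\xi$, and

$$d_a\|\zeta\|^2\le d_a\|\xi\|^2/\Lambda\le\omega\|\xi\|^2\le\|\xi\|_W^2.$$

It follows that $\zeta^\top\Phi_{P_\nu,W^+}\zeta\ge4\|\xi\|_W^2\ge2\zeta^\top\Phi_{P_\nu,W}\zeta$. So $\varphi$ increases by at least $n_\nu/(C\ell)-c_\nu$.

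Next change $P_\nu$ to $P^+$, and let $e$ be the increase in rank. The old and new quadratic forms agree on the kernel of $(P^+-P_\nu)Z$, which has codimension at most $e$. Thus all but $e$ eigenvalues of the new form relative to the old one are at least $1$. The others are at least $1/(5T)$. So $\varphi$ decreases by at most $e\log_2(5T)$.

Summing over the level and using (14), we obtain

$$\sum_{\nu\text{ deficient, of level }m}n_\nu\le C\ell\big(2\rho+\rho+C\ell^2\rho\big)\le C\ell^3\rho. \tag{15}$$

**Step 3: a long epoch forces many amplifications.** Let a node $\nu$ have left child $\nu'$ and right child $\nu''$. Define $\tilde A$ like $A_{\nu''}$, but with $P_\nu$ in place of $P_{\nu''}$. Then

$$A_\nu A_\nu^\top=A_{\nu'}A_{\nu'}^\top+\tilde A\tilde A^\top,\qquad A_{\nu''}=(I-P_{\nu''})\tilde A.$$

In particular, $f(A_{\nu''})\le f(\tilde A)$.

Let $\Pi$ project onto the top $n_\nu$ left singular vectors of $A_\nu$. By the Eckart–Young theorem, every matrix $A'$ has $f(A')\le n_\nu+\|(I-\Pi)A'\|_F^2/\Lambda$, with equality for $A'=A_\nu$. Applying this to $A_{\nu'}$ and $\tilde A$ gives

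$$f(A_{\nu'})+f(A_{\nu''})\le f(A_\nu)+n_\nu.$$

For a tree vertex with $m$ leaves, let $\delta_\nu=\max\{0,m-f(A_\nu)\}$. A completed leaf has $\|A_\nu\|_F^2\ge\Lambda$ by Lemma 4(a), so $\delta_\nu=0$. A node that is not deficient also has $\delta_\nu=0$. A deficient node has $\delta_\nu\le\delta_{\nu'}+\delta_{\nu''}+n_\nu$. By induction and (15),

$$N-f(A_{\rm root})\le\sum_{\nu\text{ deficient}}n_\nu\le C\ell^4\rho.$$

Finally, (5) gives $f(A_{\rm root})\le\sum_i\min\{1,s_i(Z)^2/d_a\}\le\rho$. ∎

## Appendix B Proofs of the lower bounds and of Corollary 1

### B.1 Proof of Proposition 1

We use Theorem 24.2 of Lattimore & Szepesvári (2020). Consider an $n$-round linear bandit on the unit ball of $\mathbb R^b$, with $b\le2n$ and standard Gaussian noise. Every policy has regret at least $b\sqrt n/(16\sqrt3)$ for some $\theta$ with $\|\theta\|^2=b^2/(48n)$.

Take $(h,b)=(d,d_a)$ or $(d_x,d)$, and let $n=\lfloor T/h\rfloor\ge b^2$. Present $h$ tasks of Example 2 in turn, each for $n$ rounds, with parameters in the first $b$ coordinates. Set the other parameters and the leftover covariates to zero. Given $\theta_1,\dots,\theta_{i-1}$, the learner induces a randomized policy on task $i$, and we choose $\theta_i$ against it.

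The rank is at most $d$, and the regret is at least $cb\sqrt{hT}$. The larger of the two choices gives the claim. ∎

### B.2 Proof of Theorem 3

**Candidate directions.** By Bertrand's postulate there is an odd prime $q\in[d_a/4,d_a/2]$. Identify $\mathbb C^q$ with a coordinate subspace of $\mathbb R^{d_a}$. Consider the quadratic-phase vectors of Wootters & Fields (1989),

$$u_{b,e}=q^{-1/2}\big(\exp(2\pi\mathrm i(by^2+ey)/q)\big)_{y\in\mathbb F_q},\qquad b,e\in\mathbb F_q.$$

For fixed $b$ they form an orthonormal basis of $\mathbb C^q$. In $\mathbb F_q$, the sum and the sum of squares determine an unordered pair. Expanding the fourth power therefore gives $\sum_{b,e}|\langle a,u_{b,e}\rangle_{\mathbb C}|^4\le2\|a\|^4$.

Keep $\min\{q,\lfloor d_x/(2q)\rfloor\}$ of the bases, and call their vectors $u_1,\dots,u_K$. Then $\min\{d_a^2,d_x\}/16\le K\le d_x/2$. For the real inner product and $\|a\|\le1$,

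$$\sum_i\langle a,u_i\rangle^2\le K/q,\qquad \sum_i\langle a,u_i\rangle^4\le2. \tag{16}$$

**Prior and covariates.** For a small constant $c_0$, set

$$\beta^2=\frac{c_0}T\min\Big\{qd_x,\ \sqrt{JKd_x/\log T}\Big\}.$$

Under $\mathbb P_i$, let $\Theta=u_iv^\top$ with $v\sim N(0,\beta^2I)$. Under $\mathbb P_0$, let $\Theta=0$. With $\alpha_{i,t}=\langle a_t,u_i\rangle$, define

$$\Sigma_{i,t}=\Big(\beta^{-2}I+\sum_{s<t}\alpha_{i,s}^2x_sx_s^\top\Big)^{-1},\qquad \hat v_{i,t}=\Sigma_{i,t}\sum_{s<t}\alpha_{i,s}r_sx_s.$$

At the first round $t$ of a period, the environment takes the orthogonal complement of $\hat v_{1,t},\dots,\hat v_{K,t}$. It draws the covariates of the period independently and uniformly from the unit sphere of that space, whose dimension is at least $d_x/2$.

This rule uses only observed data. So under $\mathbb P_i$, the law of $v$ given the past and $(x_t,a_t)$ is $N(\hat v_{i,t},\Sigma_{i,t})$.

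**Stopping.** Let $n_{i,j}$ be the running sum of $\alpha_{i,t}^2$ in period $j$. Let $\tau_i$ be the first round whose action makes

$$\sum_jn_{i,j}>8T/q\qquad\text{or}\qquad\sum_jn_{i,j}^2>32T^2/(JK),$$

with $\tau_i=\infty$ if there is none. By (16) and Cauchy–Schwarz, $\sum_{i,j}n_{i,j}\le KT/q$ and $\sum_{i,j}n_{i,j}^2\le4T^2/J$. So on every path, at most $K/4$ indices have $\tau_i\le T$.

**Drift within a period.** Fix $i$, work under $\mathbb P_i$, and drop the index. Put

$$m_t=\langle\hat v_t,x_t\rangle,\qquad \sigma_t^2=x_t^\top\Sigma_tx_t\le\beta^2,\qquad \bar\alpha_t=\alpha_t1\{t<\tau\}.$$

The conditional law of $r_t$ is $N(\alpha_tm_t,1+\alpha_t^2\sigma_t^2)$. Moreover $\hat v_{t+1}-\hat v_t=b_t\gamma_t$, where $\gamma_t$ is conditionally standard normal and $b_t=\alpha_t\Sigma_tx_t/\sqrt{1+\alpha_t^2\sigma_t^2}$. In particular, $\|b_t\|\le\beta^2|\alpha_t|$.

Let $\delta_t$ be the sum of $b_s\gamma_s1\{s<\tau\}$ over the rounds $s<t$ of the current period. Then

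$$m_t=\langle\delta_t,x_t\rangle\ \text{ for }t\le\tau,\qquad \mathbb E\|\delta_t\|^2\le8\beta^4T/q\le8c_0\beta^2d_x. \tag{17}$$

For one period, let $\chi=\beta^4\mathbb E\sum_t\bar\alpha_t^2\|\delta_t\|^2$ and $\Upsilon=\beta^8\mathbb E(\sum_t\bar\alpha_t^2)^2$. For a standard normal $\gamma$,

$$\mathbb E\|\delta+b\gamma\|^4\le\|\delta\|^4+6\|\delta\|^2\|b\|^2+3\|b\|^4.$$

Doob's inequality then gives $\mathbb E\max_t\|\delta_t\|^4\le(4/3)^4(6\chi+3\Upsilon)$. By Cauchy–Schwarz, $\chi^2\le\Upsilon(19\chi+10\Upsilon)$, so $\chi\le20\Upsilon$. Summing over periods,

$$\mathbb E\sum_{t\le T}\bar\alpha_t^2\|\delta_t\|^2\le640\,\beta^4T^2/(JK). \tag{18}$$

**The direction stays hidden.** Given the past, $\langle\delta_t,x_t\rangle^2\le C\|\delta_t\|^2(\log T)/d_x$ except with probability $T^{-2}$. Consider the history stopped just before the reward of round $\tau$. By the chain rule, (17) and (18), the divergence of $\mathbb P_i$ from $\mathbb P_0$ on this history is at most

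$$\mathbb E\sum_t\Big(\frac{\bar\alpha_t^2m_t^2}2+\frac{\beta^4\bar\alpha_t^2}4\Big)\le C\beta^4\Big(\frac{T^2\log T}{JKd_x}+\frac Tq\Big)\le Cc_0^2\le\frac18.$$

Here we used $T\ge qd_x^2$. Pinsker's inequality gives

$$\frac1K\sum_i\mathbb P_i(\tau_i>T)\ge\frac1K\sum_i\mathbb P_0(\tau_i>T)-\frac14\ge\frac12.$$

**Regret.** The regret in round $t$ is $|\langle v,x_t\rangle|-\alpha_t\langle v,x_t\rangle\ge0$. Its conditional mean is at least $\sqrt{2/\pi}\,\sigma_t^2/\beta-|m_t|$.

The event $\{t\le\tau\}$ is determined before $x_t$ is revealed. On it,

$$\operatorname{tr}(\beta^2I-\Sigma_t)\le\beta^4\sum_{s<t}\alpha_s^2\le8c_0\beta^2d_x.$$

The conditional mean of $x_tx_t^\top$ is at most $(2/d_x)I$. So on this event the conditional mean of $\sigma_t^2$ is at least $(1-16c_0)\beta^2$. By (17), $\mathbb E[m_t^2;\,t\le\tau]\le16c_0\beta^2$. For small $c_0$, the regret per round, averaged over $i$ and $v$, is therefore at least

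$$\tfrac12\sqrt{2/\pi}\,(1-16c_0)\beta-4\sqrt{c_0}\,\beta\ge\beta/4.$$

It remains to restrict to $\|v\|\le1$. We have $\mathbb P(\|v\|>1)\le\beta^2d_x\le c_0$ and $\mathbb E\langle v,x_t\rangle^2\le2\beta^2$. By Cauchy–Schwarz, the event $\|v\|>1$ contributes at most $2\sqrt{2c_0}\,\beta\le\beta/8$ per round. Hence some pair $(i,v)$ with $\|v\|\le1$ has $R_T\ge T\beta/8$, which is the claimed bound. ∎

### B.3 Proof of Corollary 1

The lower bound combines Theorem 3 with Proposition 1 at rank one. For $J\le d_x$, the upper bound follows from Theorems 1 and 2, since $d_a^2\le d_x$ and $Jd_x\le\sqrt{Td_x}$.

For $J>d_x$ we use the method of Foster & Rakhlin (2020), and include the argument for our noise model. Take a finite set $\mathcal M$ that approximates every admissible $\Theta$ to within $1/(TX)$ in spectral norm, with $\log|\mathcal M|\le C\ell d(d_a+d_x)$. Each $\Theta'\in\mathcal M$ predicts $z'_t$, the projection of $\Theta'x_t$ onto the unit ball. Give it weight proportional to $\exp(-\frac14\sum_{s<t}(\langle a_s,z'_s\rangle-r_s)^2)$. Let $\hat z_t$ be the weighted mean, and play (2) with $Q=I$.

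Put $e=\langle a_t,z_t'-z_t\rangle\in[-2,2]$. Up to a common factor, round $t$ multiplies the weight by $\exp(-e^2/4+e\varepsilon_t/2)$. The conditional mean of this factor is at most $\exp(-e^2/8)\le1-e^2/16$.

By Jensen's inequality, the expected logarithm of the total weight falls by at least $\frac1{16}\mathbb E\langle a_t,\hat z_t-z_t\rangle^2$ in round $t$. Comparing with the element of $\mathcal M$ nearest to $\Theta$ gives

$$\mathbb E\sum_t\langle a_t,\hat z_t-z_t\rangle^2\le16\log|\mathcal M|+4.$$

Under (2), the conditional mean of $a_ta_t^\top$ is at least $(w_t/d_a)I$. Lemma 1 then yields $R_T\le6\epsilon T+C\ell dd_a(d_a+d_x)/\epsilon$. The best choice of $\epsilon$ gives $R_T\le C\sqrt{\ell Tdd_ad_x}$, as required. ∎
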